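# The Price of Post-Hoc Coverage Policies in Prediction Set Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal e-prediction lets the user choose the miscoverage level after seeing the data, and the resulting loss in set size is usually described as slight. We determine its worst-case order for classification with $K$ labels. Suppose that one method must serve a fixed, nondegenerate interval of levels. At the same mean level as split conformal prediction, up to one calibration rank, the minimax ratio of expected set sizes is $\Theta(\sqrt K)$. Here and throughout, an empty benchmark set counts as one label. If the level may be inflated by a constant factor, the ratio falls in steps through $K^{1/3},K^{1/4},\dots$, and we locate every step exactly. The lower bounds hold for all e-variables and all coverage policies. We then construct a new score for the soft-rank e-variable, valid under exchangeability alone. When the classifier's probabilities are correct, its loss "size plus $\lambda$ times level" is within a factor $\log K/(\log\log K+O(1))$ of the Bayes loss for all $\lambda$ at once, up to an additive $\lambda/(n+1)$ with $n$ calibration points. This factor is minimax optimal. For the cross-entropy score it is at least $K/2$, however the policy is trained.

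## 1 INTRODUCTION

Conformal prediction (Vovk et al., 2005) turns a score function $S$ and a calibration set $\{(X_i,Y_i)\}_{i=1}^n$ into a set of plausible labels for a test feature $X_{\rm test}$. In its split form, it returns

$$
C^\alpha_{\rm p}=\Big\{y:\ \frac{1+\#\{i\le n: S(X_i,Y_i)\ge S(X_{\rm test},y)\}}{n+1}>\alpha\Big\}.
$$

This set misses $Y_{\rm test}$ with probability at most $\alpha$, provided that $\alpha$ is fixed in advance. Sets built from e-values admit a data-dependent level $\tilde\alpha$, with the post-hoc guarantee

$$
\mathbb E\Big[\frac{\mathbb 1\{Y_{\rm test}\notin\hat C^{\tilde\alpha}\}}{\tilde\alpha}\Big]\le1 \tag{1}
$$

(Grünwald, 2024; Koning, 2024; Gauthier et al., 2025).

Gauthier, Bach and Jordan (2026) use this freedom to learn a *coverage policy*. They fix the soft-rank e-variable and train a network to output $\tilde\alpha$, minimizing the mean of $|\hat C^{\tilde\alpha}|+\lambda\tilde\alpha$. They then compare with split conformal prediction at level $\mathbb E[\tilde\alpha]$. On CIFAR-10, with the cross-entropy score, their sets are about 25–40% larger. How much of this gap could a better policy or a better e-variable close, and what happens with more than ten labels?

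Earlier work gives optimal constructions for one target at a time. Vovk (2025) studies two logarithmic criteria, and Koning and van Meer (2025) maximize a given expected utility. Liu et al. (2026) find the best score transformation for a given size constraint. Alami et al. (2026) reproduce the split conformal set at one given level, and raise the general question of how efficient e-prediction is relative to p-prediction. For a whole range of levels, the theory of p-to-e calibrators (Vovk and Wang, 2021) shows that keeping the sets *unchanged* costs a logarithmic factor in the level. These results leave open whether moderately larger sets can remove that cost.

We show that they cannot, and we find the trade-off between the two costs.

- For a fixed interval of levels and a fixed inflation of the level, we determine the minimax size ratio against split conformal prediction up to a factor independent of $K$ (Theorem 2.3). The construction works for any score.
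- For correctly specified models, a new *tangent score* attains the minimax ratio against all prediction rules within a factor of four, for every $K$ and every inflation $b\ge1$ (Theorem 2.6).
- In the same setting, the best factor achievable simultaneously over $\lambda$ in the penalized objective is $\log K/(\log\log K+O(1))$ (Theorem 2.7). Soft ranks of any fixed non-increasing function of the predicted probability lose at least $\sqrt{K-1}/2$ (Proposition 3.1).

Several of our tools have antecedents. The Cauchy–Schwarz step in the lower bounds parallels the square-root weights of Liu et al. (2026). Sums like those that locate our steps occur in Benjamini and Yekutieli (2001). Rounding to a geometric grid is standard in incremental approximation (Chrobak et al., 2008). The tangent score resembles the approximation of convex Pareto curves by few points (Diakonikolas and Yannakakis, 2008), and Wang et al. (2025) use convex hulls to design conformal scores for a different objective.

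## 2 METHOD

### 2.1 Conformal e-prediction and Its Benchmarks

The label space is $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$, and the data are i.i.d. We take $\mathcal X=[0,1]$, although our constructions apply to any feature space. Let $W$ collect the calibration set, $X_{\rm test}$ and any external randomness. Logarithms are natural.

**Definition 2.1 (E-predictor and policy).** An *e-predictor* uses $W$ to assign a number $E(y)\ge0$ to each label, so that $\mathbb E[E(Y_{\rm test})]\le1$ under every law. A *policy* is any positive function $\tilde\alpha$ of $W$. Its prediction set is $\hat C^{\tilde\alpha}=\{y:E(y)<1/\tilde\alpha\}$.

Since $\mathbb 1\{y\notin\hat C^{\tilde\alpha}\}/\tilde\alpha\le E(y)$, every policy satisfies (1). Levels above one are permitted and charged at face value. Forbidding them would only make our lower bounds easier to prove.

The standard example is the *soft rank* of a nonnegative score (Vovk, 2025; Wang and Ramdas, 2022; Balinsky and Balinsky, 2024):

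$$
E(y)=\frac{(n+1)\,S(X_{\rm test},y)}{T+S(X_{\rm test},y)},\qquad T=\sum_{i=1}^nS(X_i,Y_i), \tag{2}
$$

with $0/0=0$. It is valid for all exchangeable data.

To avoid ratios against empty sets, we measure a benchmark $C$ by $|C|_+=\max\{1,|C|\}$.

**Definition 2.2 (Matching).** Under a given law, an e-predictor *$(a,b)$-matches* a random set $C$ of level $\alpha$ if some policy satisfies

$$
\mathbb E|\hat C^{\tilde\alpha}|\le a\,\mathbb E|C|_+\qquad\text{and}\qquad\mathbb E[\tilde\alpha]\le b\Big(\alpha+\frac1{n+1}\Big).
$$

Up to the extra rank $1/(n+1)$, the case $b=1$ is the comparison in Table 1 of Gauthier et al. (2026). The policy may depend on the benchmark and on the law, so our lower bounds apply to every training procedure.

### 2.2 The Price for an Arbitrary Score

Fix an interval $I=[\alpha_-,\alpha_+]$ with $0\le\alpha_-<\alpha_+<1$. Let $A(K,b,I)$ be the infimum of all $a$ with the following property: for every score and every $n$, some e-predictor $(a,b)$-matches $C^\alpha_{\rm p}$ for all $\alpha\in I$ under every law. With $\rho=\alpha_-/\alpha_+$, define

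$$
h_1=1,\qquad h_N=1+(N-1)\big(1-\rho^{1/(N-1)}\big)\quad(N\ge2).
$$

This sequence increases strictly to $1+\log(1/\rho)$. When $\alpha_-=0$, it is simply $h_N=N$.

**Theorem 2.3 (Staircase law).** *Let $N\ge2$ and $h_{N-1}\le b<h_N$. Then*

$$
\Big(1-\sqrt{b/h_N}\Big)\big(\lfloor K^{1/N}\rfloor-1\big)\ \le\ A(K,b,I)\ \le\ K^{1/N}.
$$

*In particular, $A(K,1,I)=\Theta(\sqrt K)$. Algorithm 1 attains the upper bound with constant policies, for all exchangeable data.*

The proof is in Appendix B. An e-variable has a budget of one, and each *scale of set size* at which it is useful consumes part of that budget. With inflation $b$, the budget pays for $N-1$ scales but not for $N$. Algorithm 1 spaces these scales geometrically. It locates them from the features alone, so no data need to be held out.

---

**Algorithm 1: Size-Quantized E-Predictor**

**Input:** calibration set, $X_{n+1}=X_{\rm test}$, score $S$, interval $I$, parameters $N$ and $b$.

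1. Let $\bar s(t)=\frac1{n+1}\sum_{i=1}^{n+1}\#\{y:S(X_i,y)\le t\}$.
2. Let $J(t)=\#\{j\in\{1,\dots,N-1\}:\bar s(t)>K^{j/N}\}$ and $\tilde S(x,y)=J(S(x,y))$.
3. Let $q(y)=\big(1+\#\{i\le n:\tilde S(X_i,Y_i)\ge\tilde S(X_{\rm test},y)\}\big)/(n+1)$.
4. With $\beta_\pm=\alpha_\pm+1/(n+1)$, **return**

$$
E(y)=\frac{\mathbb 1\{\tilde S(X_{\rm test},y)\ge1,\ q(y)\le\beta_+\}}{b\max\{q(y),\beta_-\}}.
$$

---

**Remark 2.4 (Set size in regression).** With real labels, the absolute-error score and Lebesgue measure as the size, the same proof shows that no finite $a$ suffices when $b<1+\log(1/\rho)$.

One might try to escape the lower bound by giving up e-values. Koning (2024) shows that they are necessary when the level may depend on all the data, but a real user never sees $Y_{\rm test}$. The next result shows that this does not help. A *menu* is any family of pairs $(\hat C_u,\tilde\alpha_u)$, each consisting of a set and a positive level computed from $W$.

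**Proposition 2.5 (Choosing from the feature alone).** *Suppose that a menu satisfies*

$$
\mathbb E\Big[\frac{\mathbb 1\{Y_{\rm test}\notin\hat C_{u(X_{\rm test})}\}}{\tilde\alpha_{u(X_{\rm test})}}\Big]\le1
$$

*for every law and every fixed, finite-valued, measurable function $u$. Then, under every law with nonatomic features, the same inequality holds when $u$ is a fixed function of $Y_{\rm test}$. Consequently, the lower bounds of Theorems 2.3, 2.6 and 2.7 hold for such menus, with menu entries in place of policies.*

The proof is in Appendix A.

### 2.3 A Tangent Score for the Soft Rank

The constants in Theorem 2.3 deteriorate near a step and as $b$ grows. Adaptive policies give a uniform answer when we have a good model $p_f(y\mid x)>0$.

Call a law *correctly specified* if its conditional label probabilities are $p_f$. A *prediction rule* is a set $C$ computed from $X_{\rm test}$ and independent randomness, and its level is $\mathbb P(Y_{\rm test}\notin C)$. This includes split conformal prediction run on an independent calibration set.

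Let $A^*(K,b)$ be the infimum of all $a$ with the following property: for every model and every $n$, some e-predictor $(a,b)$-matches every prediction rule under every correctly specified law. Validity is still required under all laws.

We keep the soft rank (2) and change only its score.

---

**Algorithm 2: Tangent Score at a Feature $x$**

**Input:** $a>1$ and the probabilities $p_f(\cdot\mid x)$, sorted as $p_1\ge\dots\ge p_K$.

1. Let $m(k)=\sum_{t>k}p_t$, and set $(s,\ell)\leftarrow(K,0)$.
2. **While** $s>a$:
   - Choose an integer $1\le k<s/a$ minimizing $\mu=(m(k)-\ell)/(s-ak)$.
   - Set $\ell\leftarrow\ell+\mu(s-k)$.
   - Give the labels ranked $k+1,\dots,s$ the score $1/\ell$.
   - Set $s\leftarrow k$.
3. Give the labels ranked $1,\dots,s$ the score $0$.

**Output:** the scores, and the visited points $(s_0,\ell_0),\dots,(s_N,\ell_N)=(K,0)$, ordered by increasing $s$.

---

Each iteration draws a tangent from the current point to the *targets* $(ak,m(k))$, and follows it past the point of contact, down to size $k$. A policy can then match any target by mixing at most two visited points.

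**Theorem 2.6 (Uniform trade-off under correct specification).** *For $b\ge1$, let*

$$
\Delta(K,b)=\max_{N\in\mathbb N,\ N>b}\Big(1-\frac bN\Big)\big(K^{1/N}-1\big).
$$

*Then*

$$
\frac{1+\Delta(K,b)}2\ \le\ A^*(K,b)\ \le\ 1+2\Delta(K,b).
$$

*The upper bound is attained by the soft rank of the tangent score with $a=1+2\Delta(K,b)$. Against a rule of level $\alpha$, its mean level is at most $b\alpha+1/(n+1)$.*

The proof is in Appendix C.

### 2.4 One E-Variable for Every $\lambda$

We now turn to the training objective. For a given e-predictor, define the best policy loss and the Bayes loss by

$$
\mathcal L_\lambda=\inf_{\tilde\alpha}\mathbb E\big[|\hat C^{\tilde\alpha}|+\lambda\tilde\alpha\big],\qquad
\mathcal L^*_\lambda=\inf_C\big\{\mathbb E|C|_++\lambda\,\mathbb P(Y_{\rm test}\notin C)\big\}.
$$

Let $R(K)$ be the infimum of all $R>0$ such that, for every model and every $n$, some e-predictor satisfies

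$$
\mathcal L_\lambda\le R\,\mathcal L^*_\lambda+\frac\lambda{n+1}\qquad\text{for all }\lambda>0 \tag{3}
$$

under every correctly specified law.

**Theorem 2.7 (Optimal factor under correct specification).** *We have*

$$
\max_{N\ge1:\,2^N\le K}\Big(\frac1N+\frac2{\lfloor K^{1/N}\rfloor-1}\Big)^{-1}\le R(K)\le\bar R(K):=\max_{N\ge1}\frac{N(2K^{1/N}-1)}{N+2K^{1/N}-2}.
$$

*As $K\to\infty$, both bounds are of the form*

$$
\frac{\log K}{\log\log K+O(1)}.
$$

*The upper bound is attained by the e-predictor of Theorem 2.6 with $b=\bar R(K)$, together with the policy*

$$
\tilde\alpha=\frac{1+T\ell_{j^*}}{n+1},\qquad j^*\in\arg\min_j\Big\{s_j+\frac{\lambda T\ell_j}{n+1}\Big\}, \tag{4}
$$

*where $(s_j,\ell_j)$ are the points visited at $X_{\rm test}$.*

The proof is in Appendix D. Like the policies of Gauthier et al. (2026), the policy (4) sees the calibration set only through the sum of its scores. It requires no training.

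## 3 EXAMPLES

**Two common levels.** Take $K=1000$ and $I=[0.01,0.1]$. Give one label probability just over $0.9$, let 30 labels share just under $0.09$, and let the rest share just under $0.01$. For large $n$, with labels scored in this order, split conformal prediction returns at most 1 label at level 10% and at most 31 at level 1%, with probability tending to one. By the proof of Theorem 2.3, any e-predictor with the same mean levels averages more than 8 labels at the first level or more than 248 at the second. For this interval, the exponent of $K$ drops from $1/2$ to $1/3$ at $b=1.9$, to $1/4$ at $b\approx2.37$, and to $1/5$ at $b\approx2.61$.

**Existing scores.** The usual scores have the form $g(p_f(y\mid x))$. Examples are the cross-entropy, $g(p)=-\log p$, and the scores $1/p$ and $(1-p)/p$ associated with the logarithmic criteria of Vovk (2025).

**Proposition 3.1.** *Let $K\ge3$, and let $g:(0,1)\to(0,\infty)$ be non-increasing and independent of $n$ and of the model. Suppose that the soft rank of $g(p_f(y\mid x))$ satisfies (3) for all $n$, all models and all correctly specified laws. Then $R\ge\sqrt{K-1}/2$. If $\liminf_{p\to0}p\,g(p)=0$, as for the cross-entropy, then $R\ge K/2$.*

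*Table 1: Proved bounds on the worst-case factor $R$ in (3).*

| Score in the soft rank | $K=10$ | $K=100$ | $K=1000$ |
|---|---|---|---|
| Cross-entropy | $\ge5$ | $\ge50$ | $\ge500$ |
| Any $g(p_f)$ as in Proposition 3.1 | $\ge1.5$ | $\ge4.97$ | $\ge15.8$ |
| Tangent score | $\le1.87$ | $\le2.56$ | $\le3.18$ |

**Zipf's law.** A polynomial price also arises under a standard heavy-tailed label distribution.

**Proposition 3.2.** *Fix $b\ge1$ and $\alpha_+\in(0,1)$. Let $Y$ be independent of $X$, with $\mathbb P(Y=t)\propto1/t$ for $t\le K$. Consider the infimum of all $a$ for which some e-predictor $(a,b)$-matches every set $\{1,\dots,k\}$ of level at most $\alpha_+$. As $K,n\to\infty$, this infimum is $K^{\alpha_+e^{-b}+o(1)}$.*

Both propositions are proved in Appendix E.

## 4 CONCLUSION

When one post-hoc valid method must serve an interval of levels, equal mean levels cost a worst-case factor of order $\sqrt K$ in set size. The penalized objective is far more forgiving. Under correct specification, replacing the cross-entropy by the tangent score reduces its worst-case factor from order $K$ to the optimal $\log K/(\log\log K+O(1))$.

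The minimax bounds are compatible with the modest gaps observed on ten classes. They do not apply to a method that is told in advance how the level will be chosen. The exact constant in front of $\sqrt K$, and the efficiency of the tangent score under misspecification, remain open.

# Supplementary Materials

## A PRELIMINARIES AND PROOF OF PROPOSITION 2.5

We write $Y$ for $Y_{\rm test}$ and $\mathbb P(G)$ for $\mathbb P(Y\in G)$.

**Lemma A.1 (Budget).** *Let labels be independent of features. Let $G_j$ be disjoint sets of labels with positive probability, and let $\tilde\alpha_j$ be policies with finite means for one e-predictor. Write $\hat C_j=\hat C^{\tilde\alpha_j}$ and $f_j=\mathbb P(Y\notin\hat C_j\mid Y\in G_j)$. Then*

$$
\sum_j\frac{\mathbb P(G_j)\,f_j^2}{\mathbb E[\tilde\alpha_j]}\le1.
$$

*Proof.* Let $w_j=\mathbb E[\mathbb 1\{Y\in G_j\setminus\hat C_j\}/\tilde\alpha_j]$. Disjointness gives $\sum_jw_j\le\mathbb E[E(Y)]\le1$. By Cauchy–Schwarz and the independence of $Y$ and $W$,

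$$
\big(\mathbb P(G_j)f_j\big)^2\le w_j\,\mathbb E[\tilde\alpha_j\mathbb 1\{Y\in G_j\}]=w_j\,\mathbb P(G_j)\,\mathbb E[\tilde\alpha_j].
$$

Dividing and summing proves the claim. ∎

**The block law.** Take integers $c\ge2$ and $N\ge1$ with $c^N\le K$, and numbers $1>\alpha_0>\dots>\alpha_{N-1}>\alpha_N=0$. Set

$$
G_j=\{c^j+1,\dots,c^{j+1}\}\quad(0\le j\le N-2),\qquad G_{N-1}=\{c^{N-1}+1,\dots,K\}.
$$

Let $X$ be uniform on $[0,1]$. Independently, let $Y$ equal $1$ with probability $1-\alpha_0$, and spread mass $\alpha_j-\alpha_{j+1}$ uniformly over $G_j$. Then $\{1,\dots,c^j\}$ has level $\alpha_j$. Since $|G_j|\ge(c-1)c^j$,

$$
\mathbb E|\hat C_j\cap G_j|=|G_j|(1-f_j)\ge(c-1)c^j(1-f_j). \tag{5}
$$

**Proof of Proposition 2.5.** We use the sample–resample argument familiar from hardness results in distribution-free inference (see Angelopoulos et al., 2024). Let $P$ have nonatomic features, let $u$ be a function of the label, and let $r\in[0,\infty]$ be the resulting expectation under $P$.

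Draw $M$ points $(x_i,y_i)$ independently from $P$. Their features are almost surely distinct, so some finite-valued measurable $u'$ satisfies $u'(x_i)=u(y_i)$ for all $i$. Apply the hypothesis to $u'$ and the empirical law of these points, and average over the draw.

Conditionally on the $n+1$ resampled indices being distinct, the resampled data are i.i.d. from $P$. The integrand is nonnegative, so $r\cdot\mathbb P(\text{distinct indices})\le1$. Letting $M\to\infty$ gives $r\le1$.

Now choose entry $j$ when $Y\in G_j$. This gives $\sum_jw_j\le1$, so Lemma A.1 holds for menus under the block law. The lower bounds in Appendices B–D use validity only through that lemma. ∎

## B PROOF OF THEOREM 2.3

**Lower bound.** Let $c=\lfloor K^{1/N}\rfloor$. We may assume $c\ge2$, since otherwise the bound is zero. Let $a$ have the property that defines $A(K,b,I)$.

Suppose first that $\rho>0$. Set $u_j=\alpha_+\rho^{j/(N-1)}\in I$ for $0\le j<N$, and $u_N=0$. Then $\sum_{j<N}(1-u_{j+1}/u_j)=h_N$. Take the block law with $\alpha_j=(1-\varepsilon)u_j$, and the score $S(x,y)=y$.

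Every label $y>c^j$ has conformal p-value at most $(1+\#\{i:Y_i>c^j\})/(n+1)$, which converges almost surely to $\alpha_j<u_j$. Hence $\mathbb E|C_{\rm p}^{u_j}|_+\le c^j+o(1)$ as $n\to\infty$.

By (5), the policy matching $C_{\rm p}^{u_j}$ has $f_j\ge1-a/(c-1)-o(1)$. Its mean level is at most $bu_j+o(1)$. Lemma A.1 therefore gives, in the limit,

$$
(1-\varepsilon)\,\frac{h_N}b\,\max\Big\{0,\,1-\frac a{c-1}\Big\}^2\le1.
$$

Letting $\varepsilon\to0$ yields $a\ge(c-1)(1-\sqrt{b/h_N})$. If $\rho=0$, apply this to $[\rho'\alpha_+,\alpha_+]\subset I$ and let $\rho'\to0$.

For Remark 2.4, take $S(x,y)=|y|$. Replace label $1$ by $[-1/2,1/2]$ and $G_j$ by $\{y:c^j<2|y|\le c^{j+1}\}$. The law has bounded support, so the argument is unchanged. Choose $N$ with $h_N>b$ and let $c\to\infty$.

**Validity of Algorithm 1.** Write $Y_{n+1}=Y_{\rm test}$. The map $J$ is non-decreasing and depends symmetrically on the $n+1$ features. Let $q_j$ be the fraction of indices $i\le n+1$ with $\tilde S(X_i,Y_i)\ge j$, so that $q_N=0$. If the test point has quantized score $j$, then $q(Y_{\rm test})=q_j$. By exchangeability, $b\,\mathbb E[E(Y_{\rm test})]=\mathbb E[V]$, where

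$$
V=\sum_{j=1}^{N-1}(q_j-q_{j+1})\frac{\mathbb 1\{q_j\le\beta_+\}}{v_j},\qquad v_j=\max\{q_j,\beta_-\}.
$$

If all the indicators vanish, then $V=0$. Otherwise let $j_0$ be the first index in this sum with $q_j\le\beta_+$. The numbers $v_{j_0}\ge\dots\ge v_{N-1}$ lie in $[\beta_-,\beta_+]$, and $\beta_-/\beta_+\ge\rho$. Summation by parts, the bound $q_j\le v_j$ and the AM–GM inequality give

$$
V=\frac{q_{j_0}}{v_{j_0}}+\sum_{j=j_0+1}^{N-1}q_j\Big(\frac1{v_j}-\frac1{v_{j-1}}\Big)\le1+\sum_{j=j_0+1}^{N-1}\Big(1-\frac{v_j}{v_{j-1}}\Big)\le h_{N-j_0}\le b.
$$

**Size of its sets.** Fix $\alpha\in I$ and use the constant policy $\tilde\alpha=b(\alpha+1/(n+1))$. Let $k=\lfloor\alpha(n+1)\rfloor\le n$. Let $Q$ be the $(k+1)$-th largest of the scores $S(X_i,Y_i)$, $i\le n+1$. We need two observations.

1. If $S(X_{\rm test},y)\le Q$, then at least $k$ calibration scores are at least $S(X_{\rm test},y)$. Hence $y\in C^\alpha_{\rm p}$.
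2. If $\tilde S(X_{\rm test},y)>J(Q)$, then this quantized score is at least one. Every calibration point counted in $q(y)$ has score above $Q$, and there are at most $k$ such points. Hence $q(y)\le\alpha+1/(n+1)$ and $y\notin\hat C^{\tilde\alpha}$.

The definition of $J$, together with $\bar s\le K$, gives for every $t$

$$
\bar s(t)\le K^{(J(t)+1)/N}\qquad\text{and}\qquad K^{J(t)/N}\le\max\{1,\bar s(t)\}.
$$

Let $t^*$ be the largest of the values $S(X_i,y)$, over $i\le n+1$ and $y\in\mathcal Y$, whose image under $J$ is at most $J(Q)$. Then $\bar s(t^*)\le K^{1/N}\max\{1,\bar s(Q)\}$.

Both $Q$ and $t^*$ are symmetric in the $n+1$ data points. Observation 2 and exchangeability give $\mathbb E|\hat C^{\tilde\alpha}|\le\mathbb E[\bar s(t^*)]$. Convexity of $\max\{1,\cdot\}$, exchangeability and observation 1 give

$$
\mathbb E\max\{1,\bar s(Q)\}\le\mathbb E\big|\{y:S(X_{\rm test},y)\le Q\}\big|_+\le\mathbb E|C^\alpha_{\rm p}|_+.
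$$

Therefore $\mathbb E|\hat C^{\tilde\alpha}|\le K^{1/N}\,\mathbb E|C^\alpha_{\rm p}|_+$. ∎

## C PROOF OF THEOREM 2.6

**Lemma C.1.** *The output of Algorithm 2 satisfies $\ell_0>\dots>\ell_N=0$, as well as the following.*

*(i) For every $k\in\{1,\dots,K\}$, some probability vector $\theta$ has $\sum_j\theta_js_j\le ak$ and $\sum_j\theta_j\ell_j\le m(k)$.*

*(ii) The mean score under $p$ is zero if $N=0$. Otherwise it is at most*

$$
N\Big(1-\frac{a-1}{2(K^{1/N}-1)}\Big).
$$

*Proof.* (i) We show that the current point $(s,\ell)$ and the latest value of $\mu$ always satisfy

$$
\ell+\mu(s-ak)\le m(k)\qquad\text{for all }1\le k\le K. \tag{6}
$$

In words, the line of slope $-\mu$ through the current point lies weakly below every target. This holds initially with $\mu=0$.

Let $\mu'$ be the next minimum. By (6), $\mu'\ge\mu$. Inequality (6) remains true with $\mu'$: for $ak<s$ by minimality, and for $ak\ge s$ because $\mu'\ge\mu$. The next point lies on this new line, so (6) is preserved. The first minimum is positive because $m(k)>0$ for $k<K$. Hence $\ell$ increases strictly at each iteration.

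Now fix $k$. If $ak\ge K$, put all the mass on $(K,0)$. Otherwise $s_0\le a\le ak<K$, so $ak$ lies in some interval $[s_j,s_{j+1}]$. The segment joining points $j$ and $j+1$ lies on a line satisfying (6). Its point with abscissa $ak$ is the required mixture.

(ii) Let $N\ge1$. By construction, the target $(as_j,m(s_j))$ lies on the segment joining points $j$ and $j+1$. Thus

$$
m(s_j)=(1-\kappa_j)\ell_j+\kappa_j\ell_{j+1},\qquad\kappa_j=\frac{a-1}{s_{j+1}/s_j-1}\in(0,1).
$$

Put $\gamma_0=1$ and $\gamma_j=1-\ell_j/\ell_{j-1}\in[0,1]$ for $1\le j\le N$. Then $\gamma_N=1$ and $m(s_j)/\ell_j=1-\kappa_j\gamma_{j+1}$. By summation by parts, the mean score is

$$
\sum_{j=0}^{N-1}\frac{m(s_j)-m(s_{j+1})}{\ell_j}
=\sum_{j=0}^{N-1}\gamma_j\frac{m(s_j)}{\ell_j}
=\sum_{j=0}^{N-1}\Big(\frac{\gamma_j+\gamma_{j+1}}2-\kappa_j\gamma_j\gamma_{j+1}\Big),
$$

where the last step uses $\gamma_0=\gamma_N$.

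Each summand is affine in $\gamma_j$ and in $\gamma_{j+1}$ separately. It is therefore at most its largest value at a corner of $[0,1]^2$, which is $\max\{1/2,\,1-\kappa_j\}\le1-\kappa_j/2$.

Finally, $u\mapsto1/(e^u-1)$ is convex and decreasing on $(0,\infty)$, and $\sum_j\log(s_{j+1}/s_j)\le\log K$. Jensen's inequality gives $\sum_j\kappa_j\ge N(a-1)/(K^{1/N}-1)$, which proves (ii). ∎

**Upper bound.** Take $a=1+2\Delta(K,b)$. The bound in Lemma C.1(ii) is then at most $b$. This is immediate for $N\le b$, and follows from the definition of $\Delta$ for $N>b$. Under a correctly specified law we thus have $\mathbb E[T]\le nb$.

Consider the level $(1+T\ell_j)/(n+1)$. For $j<N$, every label ranked after $s_j$ has score at least $1/\ell_j$. By (2), its e-value is at least $(n+1)/(1+T\ell_j)$, so it is excluded. The set at this level therefore has at most $s_j$ labels. The same is trivially true for $j=N$.

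Given a rule $C$ of level $\alpha$, put $k=|C|_+$. Draw $j$ from the vector $\theta$ of Lemma C.1(i) at $X_{\rm test}$, and use the level above. The expected size is at most $a\,\mathbb E|C|_+$.

No set of at most $k$ labels has conditional miscoverage below $m(k)$, so $\mathbb E[\ell_j]\le\mathbb E[m(k)]\le\alpha$. Since $T$ is independent of $\ell_j$,

$$
\mathbb E[\tilde\alpha]\le\frac{1+nb\alpha}{n+1}\le b\alpha+\frac1{n+1}.
$$

**Lower bound.** Let $a$ have the property that defines $A^*(K,b)$. Let $N>b$ attain $\Delta=\Delta(K,b)$, and let $c=\lfloor K^{1/N}\rfloor$. Suppose first that $c\ge2$.

Take the block law with $\alpha_j=\varepsilon^{j+1}$, the model equal to this law, and $n+1\ge\varepsilon^{-N-1}$. The policy matching $\{1,\dots,c^j\}$ has $\mathbb E[\tilde\alpha_j]\le b(1+\varepsilon)\alpha_j$. Since $\mathbb P(G_j)\ge(1-\varepsilon)\alpha_j$, Lemma A.1 gives

$$
\sum_{j<N}f_j^2\le b_\varepsilon:=b\,\frac{1+\varepsilon}{1-\varepsilon}.
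$$

Fix an index $j$ with $f_j\le\sqrt{b_\varepsilon/N}$.

Each of the sets $\{1\},G_0,\dots,G_{j-1}$ has probability at least $(1-\varepsilon)\alpha_j/\varepsilon$. Apply Lemma A.1 to each of them alone, with the policy $\tilde\alpha_j$. It shows that $\hat C_j$ omits an expected fraction at most $\sqrt{\varepsilon b_\varepsilon}$ of each. These sets contain $c^j$ labels in total, so (5) gives

$$
ac^j\ge\mathbb E|\hat C_j|\ge c^j\big(1-\sqrt{\varepsilon b_\varepsilon}\big)+(c-1)c^j\big(1-\sqrt{b_\varepsilon/N}\big).
$$

Divide by $c^j$ and let $\varepsilon\to0$. Using $1-\sqrt x\ge(1-x)/2$ on $[0,1]$, we obtain

$$
a\ge1+(c-1)\big(1-\sqrt{b/N}\big)\ge1+\tfrac12\Big(1-\frac bN\Big)\big(K^{1/N}-2\big)\ge\frac{1+\Delta}2.
$$

If $c=1$, then $\Delta<1$ and it suffices to show $a\ge1$. Use the block law with a single block and $\alpha_0=\varepsilon$. As above, the policy matching $\{1\}$ includes label $1$ with probability at least $1-\sqrt{\varepsilon b_\varepsilon}$. Letting $\varepsilon\to0$ gives $a\ge1$. ∎

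## D PROOF OF THEOREM 2.7

**Upper bound.** Let $R=\bar R(K)$, which exceeds one because the term with $N=2$ does. For $z=K^{1/N}$,

$$
R\ge\frac{N(2z-1)}{N+2z-2}\quad\Longleftrightarrow\quad R\ge1+2\Big(1-\frac RN\Big)(z-1).
$$

Hence $1+2\Delta(K,R)\le R$. For any rule $C$ of level $\alpha$, the random index $j$ constructed in Appendix C with $b=R$ therefore satisfies

$$
\mathbb E\Big[s_j+\lambda\frac{1+T\ell_j}{n+1}\Big]\le R\big(\mathbb E|C|_++\lambda\alpha\big)+\frac\lambda{n+1}.
$$

The policy (4) minimizes the integrand pointwise, and its set has at most $s_{j^*}$ labels. Taking the infimum over $C$ proves (3).

**Lower bound.** Let $R$ have the property that defines $R(K)$, and let $c=\lfloor K^{1/N}\rfloor\ge2$. If $R\ge(c-1)/2$, there is nothing to prove. Otherwise set

$$
\tau=\frac{c-1}{2R}>1,\qquad \zeta=1-\frac1\tau-\eta,
$$

with $\eta>0$ small enough that $\zeta>0$.

Take the block law with $\alpha_j=\varepsilon^{j+1}$ and the model equal to it. Set $\lambda_j=\tau c^j/\alpha_j$. The rule $\{1,\dots,c^j\}$ shows that $\mathcal L^*_{\lambda_j}\le c^j(1+\tau)$. For large $n$, inequality (3) thus provides policies $\tilde\alpha_j$ with loss at most $Rc^j(1+\tau+\tau\eta)$ at $\lambda_j$.

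Write $v_j=\mathbb E[\tilde\alpha_j]/\alpha_j$. By (5),

$$
(c-1)(1-f_j)+\tau v_j\le R(1+\tau+\tau\eta).
$$

Since $c-1=2R\tau$, this rearranges to $v_j\le R(2f_j-\zeta)$. As $(f_j-\zeta)^2\ge0$, we get $f_j^2\ge\zeta(2f_j-\zeta)\ge\zeta v_j/R$. Lemma A.1 now yields

$$
1\ge(1-\varepsilon)\sum_{j<N}\frac{f_j^2}{v_j}\ge(1-\varepsilon)\frac{N\zeta}R.
$$

Letting $\varepsilon,\eta\to0$ gives $1/R\le1/N+2/(c-1)$.

**Asymptotics.** Let $L=\log K$ be large. For $N=\lfloor L/\log L\rfloor$ we have $K^{1/N}\ge L$. The lower bound is therefore at least $L/(\log L+2+o(1))$.

For $N\ge2$ and $z=K^{1/N}$, the reciprocal of the $N$-th term of $\bar R(K)$ is

$$
\frac1N+\frac{N-1}{N(2z-1)}\ge\frac{\log z}L+\frac1{4z}\ge\frac{1+\log(L/4)}L,
$$

since the middle expression is minimized at $z=L/4$. For $N=1$ the reciprocal equals one, and obeys the same bound. Thus $\bar R(K)\le L/(\log L-1)$. ∎

## E PROOFS OF PROPOSITIONS 3.1 AND 3.2

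**Proof of Proposition 3.1.** Let $Y$ be independent of $X$, with probabilities $p_y>0$, and let the model be correct. Write $\psi(p)=p\,g(p)$ and $Z=\sum_y\psi(p_y)$.

Fix $\pi\in(0,1)$. By (2) and the monotonicity of $g$, omitting any label with $p_y\ge\pi$ requires $\tilde\alpha\ge T/((n+1)g(\pi))$. Otherwise the set contains all such labels. Since $T/(n+1)\to Z$ almost surely, Fatou's lemma and (3) give

$$
R\,\mathcal L^*_\lambda\ge\min\Big\{\#\{y:p_y\ge\pi\},\ \frac{\lambda Z}{g(\pi)}\Big\}. \tag{7}
$$

*Case 1: $\liminf_{p\to0}\psi(p)=0$.* For small $r$, take the probabilities $(\frac12,\frac12-(K-2)r,r,\dots,r)$, with $\pi=r$ and $\lambda=\eta/(Kr)$. Keeping the first two labels shows that $\mathcal L^*_\lambda\le2+\eta$.

The first term in (7) is $K$. The second is at least $\eta\,\psi(1/2)/(K\psi(r))$, which tends to infinity along a suitable sequence $r\to0$. Thus $R\ge K/(2+\eta)$ for every $\eta>0$, and $R\ge K/2\ge\sqrt{K-1}/2$.

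*Case 2: $\liminf_{p\to0}\psi(p)>0$.* There are sequences $q\to0$ and $r=o(q)$ with $\psi(r)\ge(1-o(1))\psi(q)$. Indeed, if the lower limit is finite, let $\psi(q)$ converge to it. If it is infinite, choose $r$ small enough after $q$.

Let $s=\lfloor\sqrt{K-1}\rfloor$. Give $s$ labels probability $q$ each, give $K-1-s$ labels probability $r$ each, and give the remaining mass to one label. Take $\pi=q$ and $\lambda=1/(sq)$. Keeping only the most likely label shows that $\mathcal L^*_\lambda\le2+o(1)$.

Since $Z\ge(1-o(1))(K-1)\psi(q)$, inequality (7) gives

$$
2R\ge\min\{s+1,\ (K-1)/s\}\ge\sqrt{K-1}.\qquad∎
$$

**Proof of Proposition 3.2.** The set $\{1,\dots,k\}$ has level $m(k)=1-\log k/\log K+o(1)$, uniformly in $1\le k\le K$.

*Lower bound.* Suppose that $a=K^\theta$ suffices along some sequence, where $0<\theta<\alpha_+$. Fix a grid $\alpha_+>u_0>\dots>u_N>\theta$. For $j<N$, let $\hat C_j$ match the first $\lfloor K^{1-u_j}\rfloor$ labels, whose level is $u_j+o(1)$. Let

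$$
G_j=\{t\in\mathcal Y:K^{1-u_j+u_N}<t\le K^{1-u_{j+1}+u_N}\}.
$$

Then $\mathbb P(G_j)\to u_j-u_{j+1}$. Each label in $G_j$ has probability at most $K^{-(1-u_j+u_N)}$, while $\mathbb E|\hat C_j|\le K^{1-u_j+\theta}$. Hence $\mathbb P(Y\in G_j\cap\hat C_j)\le K^{\theta-u_N}\to0$, and $f_j\to1$.

Lemma A.1 gives $\sum_{j<N}(1-u_{j+1}/u_j)\le b$. Refining the grid and sending its endpoints to $\alpha_+$ and $\theta$ yields $\log(\alpha_+/\theta)\le b$. That is, $\theta\ge\alpha_+e^{-b}$.

*Upper bound.* Let $a=K^\theta$ with $\alpha_+e^{-b}<\theta<\alpha_+$. Use the soft rank of

$$
S(t)=\max\{1/m(k):\ k\ge1,\ m(k)\le\alpha_+,\ ak<t\},
$$

where the maximum of the empty set is zero. This score is at most $1/(\theta-o(1))$. Moreover, $1-\log Y/\log K$ converges in law to the uniform distribution on $[0,1]$. Therefore

$$
\mathbb E[S(Y)]\to\int_0^{\alpha_+-\theta}\frac{dv}{v+\theta}=\log(\alpha_+/\theta)<b.
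$$

For $m(k)\le\alpha_+$, the policy $(1+Tm(k))/(n+1)$ excludes every label $t>ak$, as in Appendix C. For large $K$, its mean is at most $b\,m(k)+1/(n+1)$. ∎
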